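# The Region of Convergence of Newton's Method on the Barrier System from Convex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The sphere of convergence of Newton's method on the logarithmic barrier system of a nondegenerate program has radius of order $\mu$, the barrier parameter. We ask how large the whole region of convergence is. By this we mean the set of starting points whose full Newton iterates stay strictly feasible, remain in a small fixed neighborhood of the solution, and converge. We answer the question for nondegenerate convex programs in $n\ge2$ variables in which each of the $k\ge1$ active constraints is either affine or curved, that is, has a negative definite Hessian. If all are affine, the region has volume of order $\mu^k$. If at least one is curved, the order is $\mu^2$ for all $n$ and $k$, with two exceptions: $\mu^{3/2}$ for $(n,k)=(2,1)$ and $\mu^2\log(1/\mu)$ for $(n,k)=(3,1)$. Within this class of problems, the region shrinks to a point only at a vertex formed by affine constraints.

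**Key words.** Newton logarithmic barrier method; sphere of convergence; region of convergence; convex programming

## 1 Introduction

The Newton log-barrier method applies Newton's method to a system of equations, the *barrier system*, that depends on a parameter $\mu>0$. As $\mu$ decreases, it becomes harder to find starting points from which full steps succeed. M. H. Wright [8] explained why a full step may leave the feasible set. S. J. Wright [9] proved convergence from a ball of radius $C\mu^\alpha$, $\alpha>1$. Villalobos, Tapia, and Zhang [7] showed that the largest such ball, the *sphere of convergence*, has radius of exact order $\mu$, whereas the radius for the primal-dual system stays bounded away from zero.

The upper bound in [7] holds because a larger ball meets the boundary of the feasible set. It therefore leaves open what happens at feasible points outside the ball. Does the set of successful starting points also collapse to the solution? What is its volume?

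The best inner estimate known to us comes from self-concordance (Nesterov and Nemirovskii [4]; see Hildebrand [3] for tight one-step bounds and Nesterov and Tunçel [5] for neighborhoods of the central path in examples). When that theory applies, it gives convergence from a Dikin ellipsoid. With $n$ variables and $k$ active constraints, the ellipsoid has volume of order $\mu^{(n+k)/2}$, against $\mu^n$ for the sphere. We know of no earlier determination of the true order.

In this paper we find the order of the volume of the local, feasible region of convergence. We treat nondegenerate convex programs with $n\ge2$ whose active constraints are affine or have negative definite Hessians. One constraint of the second kind makes the order $\mu^2$, apart from two low-dimensional cases. The cause is a layer of thickness $\mu^2$ along the curved constraint, whose lateral extent does not depend on $\mu$. Full Newton steps travel inside this layer. The main task is to show that a fixed proportion of these orbits remain feasible when they reach the other constraints.

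We use the splitting into range and null spaces of [7, 9] and the usual Newton multiplier estimates (see [2]). Identity (17) below adapts the orthogonality argument of Roos and Vial [6] for linear programming.

Section 2 states the assumptions and describes the Newton step. Section 3 defines the region of convergence. Section 4 proves upper and lower bounds and combines them in Theorems 4.1 and 4.2. Section 5 gives an example in closed form, and Section 6 concludes.

## 2 Background

### 2.1 Optimality Conditions

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)\ge0, \tag{1}$$

where $x\in\mathbb R^n$, $n\ge2$, $f$ is convex, each $g_i$ is concave, and all functions are twice continuously differentiable. Let $x^*$ be a solution with $k\ge1$ active constraints. We index these by $\mathcal B=\{0,1,\dots,K\}$, where $K=k-1$, and write $A_i=-\nabla^2g_i$. Two assumptions are in force throughout.

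**Nondegeneracy Assumption.** The active gradients at $x^*$ are linearly independent, their multipliers $z_i^*$ are positive, and the Hessian $W$ of the Lagrangian at $(x^*,z^*)$ is positive definite on the subspace orthogonal to these gradients.

**Curvature Assumption.** Each active constraint is affine or *curved*, where curved means that $A_i(x^*)$ is positive definite.

### 2.2 Newton's Method on the Barrier System

With $\beta=f-\mu\sum_i\log g_i$, the barrier system is

$$\nabla\beta(x)=0\qquad(g(x)>0). \tag{2}$$

For small $\mu$ it has a solution $x_\mu^*$, with $x_\mu^*\to x^*$ and $\mu/g_i(x_\mu^*)\to z_i^*$ as $\mu\to0$ [1]. Multiplying a constraint by a positive constant does not change (2), so we assume $z_i^*=1$ for $i\in\mathcal B$. By convexity and nondegeneracy, $\nabla^2\beta$ is positive definite at all strictly feasible points near $x^*$.

Let $d$ be the Newton step at $x$ and let $x_+=x+d$. A plus sign marks quantities evaluated at $x_+$. For $i\in\mathcal B$ put

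$$s_i=\frac{g_i}{\mu},\qquad r_i=\frac{\nabla g_i^Td}{g_i},\qquad \lambda_i=\frac{1-r_i}{s_i}.$$

Let $f_\mu=f-\mu\sum_{i\notin\mathcal B}\log g_i$. The Newton equation then reads

$$\nabla f_\mu+Hd=\sum_{i\in\mathcal B}\lambda_i\nabla g_i,\qquad H=\nabla^2f_\mu+\sum_{i\in\mathcal B}\frac{A_i}{s_i}. \tag{3}$$

By Taylor's theorem, with $\bar A_i$ a value of $A_i$ between $x$ and $x_+$,

$$\nabla g_i^Td=\mu s_i(1-\lambda_is_i),\qquad s_i^+=s_i(2-\lambda_is_i)-\frac{d^T\bar A_id}{2\mu}. \tag{4}$$

## 3 Region of Convergence

Fix a sufficiently small $\rho>0$, independent of $\mu$.

**Definition.** The *region of convergence* $\Omega(\mu)$ is the set of points $x^0$ such that the full-step Newton iterates $x^0,x^1,\dots$ for (2) satisfy $g(x^j)>0$ and $|x^j-x^*|<\rho$ for all $j$, and converge to $x_\mu^*$.

Thus $\Omega(\mu)$ consists of the starting points from which the method succeeds locally without damping. It is open, because it contains a neighborhood of $x_\mu^*$ and the Newton map is continuous.

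We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The notation $a\asymp b$ means that $a/b$ lies between two positive constants for all small $\mu$. Constants may depend on the problem and on $\rho$.

## 4 Theory for the Volume of the Region of Convergence

After the preliminaries and the upper bounds, we construct convergent orbits, starting from their final part. Section 4.3 treats distances of order $\sqrt\mu$ from $x^*$. Section 4.4 treats motion along the manifold $g_{\mathcal B}=0$. Section 4.5 treats motion along one curved face toward that manifold.

### 4.1 Preliminaries

Let $Z(x)$ be a $C^1$ matrix whose $n-k$ columns form a basis of the subspace orthogonal to $\nabla g_i(x)$, $i\in\mathcal B$. Normalize it so that $Z^TWZ=I$ at $x^*$. Define

$$b(x)=Z(x)^T\nabla f_\mu(x),\qquad Q_i=Z(x^*)^TA_i(x^*)Z(x^*).$$

Convexity gives $Q_i\succeq0$ and $\sum_{i\in\mathcal B}Q_i\preceq I$. If $k=n$, then $b$ and all quantities built from it are read as zero.

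From (3) and the independence of the active gradients, we have, for some vector $p$,

$$\lambda_i=1+O(|x-x^*|+\mu+|Hd|),\qquad Z^THd=-b,\qquad d=Zp+O\big(\max_{i\in\mathcal B}|\nabla g_i^Td|\big). \tag{5}$$

Since $b=Z^T(\nabla f_\mu-\sum_{\mathcal B}\nabla g_i)$, its derivative in $x$ at $(x,\mu)=(x^*,0)$ is $Z^TW$. Hence $(g_{\mathcal B},b)$ is a system of coordinates on a fixed neighborhood of $x^*$. Its Jacobian and inverse Jacobian are bounded uniformly for small $\mu$, so we may compute orders of volumes in these coordinates. Moreover,

$$b_+=b+(Z^TW+o(1))d,\qquad |x-x^*|=O(|g_{\mathcal B}|+|b|+\mu), \tag{6}$$

where $o(1)$ tends to zero as $x,x_+\to x^*$ and $\mu\to0$.

### 4.2 Upper Bounds

**Lemma 4.2.1** *Let $\mu$ be small and $x\in\Omega(\mu)$. If all active constraints are affine, then $s_i<4$ for all $i\in\mathcal B$. Otherwise, let $g_j(x)$ be the smallest value of a curved active constraint. Then $|d|^2\le Cg_j$, and*

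$$g_j\le C\mu^2\qquad\text{or}\qquad\big(s_i<4\text{ for all }i\in\mathcal B\ \text{ and }\ g_j|b|^2\le C\mu^2\big). \tag{7}$$

**Proof** Since $x_+$ is strictly feasible, (4) gives $\lambda_is_i<2$. By (5), whenever $|Hd|$ is below a small constant, all $\lambda_i\ge1/2$ and hence all $s_i<4$. As $|d|<2\rho$, this applies in the affine case, and also when $s_j\ge1$.

In the curved case we therefore always have $s_j<4$. Consequently $\|H\|\le C/s_j$ and $|\lambda_j|s_j\le C$. Now (4), $s_j^+>0$ and the uniform definiteness of $\bar A_j$ give $|d|^2\le Cg_j$. Thus $|Hd|\le C\mu/\sqrt{g_j}$, and the same bound holds for $|b|=|Z^THd|$. If $g_j/\mu^2$ exceeds a large constant, then $|Hd|$ is small and all $s_i<4$. □

### 4.3 The Limiting Newton Map

Put $y=b/\sqrt\mu$. For $s>0$ define

$$M(s)=\Big(I-\sum_{\mathcal B}Q_i\Big)+\sum_{\mathcal B}\frac{Q_i}{s_i}\succ0 .$$

Suppose $s$ stays in a compact subset of $(0,\infty)^k$. Then $H$ is bounded, $Z^THZ=M(s)+o(1)$, and (4), (5) give $\nabla g_i^Td=O(\mu+\mu|d|)$. Using (5) again,

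$$d=-ZM(s)^{-1}b+o(|b|)+O(\mu),\qquad\lambda_i=1+o(1). \tag{8}$$

By (4), (6) and (8), the Newton map in the coordinates $(s,y)$ converges, uniformly on compact subsets of $\{s>0\}$, to the map

$$p=-M(s)^{-1}y,\qquad y_+=y+p,\qquad s_i^+=s_i(2-s_i)-\tfrac12p^TQ_ip. \tag{9}$$

Let $\mathcal A$ be the set of points whose entire orbit under (9) lies in $\{s>0\}$.

**Lemma 4.3.2** *Let $\mu_j\to0$, and let $x_j\to x^*$ have coordinates $(s,y)$ converging to a point of $\mathcal A$. Then $x_j\in\Omega(\mu_j)$ for large $j$.*

**Proof** We first show that every orbit in $\mathcal A$ tends to $(\mathbf 1,0)$. After one step $s_i\le1$, so $M\succeq I$ and

$$|y_+|^2=|y|^2-2p^TMp+|p|^2\le|y|^2-p^TMp .$$

Hence $p^TQ_ip/s_i\le p^TMp\to0$. Therefore $s_i^+=s_i(2-s_i-o(1))$, which forces $s_i\to1$. Then $M\to I$ and $y=-Mp\to0$.

Next we use the standard argument in the local norm. Let

$$|h|_\mu^2=\frac{|h|^2}{\mu}+\sum_{\mathcal B}\frac{(\nabla g_i(x_\mu^*)^Th)^2}{\mu^2}.$$

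Nondegeneracy gives $h^T\nabla^2\beta(x_\mu^*)h\asymp\mu|h|_\mu^2$. If $|x-x_\mu^*|_\mu\le\eta$, then $s_i(x)=s_i(x_\mu^*)+O(\eta)$ and $\nabla g_i(x)^Th=\nabla g_i(x_\mu^*)^Th+O(\eta\mu|h|_\mu)$. The quadratic forms of $\nabla^2\beta$ at $x$ and $x_\mu^*$ thus differ by at most $(O(\eta)+o(1))\mu|h|_\mu^2$. For a small fixed $\eta$, each Newton step therefore reduces $|x-x_\mu^*|_\mu$ at least by half, and this ellipsoid lies in $\Omega(\mu)$.

At $x_\mu^*$ we have $y=0$ and $s\to\mathbf 1$. For $(s,y)$ near $(\mathbf 1,0)$, it follows that $|x-x_\mu^*|=O(\mu+\sqrt\mu|y|)$. Taylor's theorem then gives $|x-x_\mu^*|_\mu=O(|s-\mathbf 1|+|y|)+o(1)$. So the ellipsoid contains a fixed neighborhood of $(\mathbf 1,0)$. The limiting orbit enters this neighborhood in finitely many steps. By uniform convergence, so does the orbit of $x_j$ for large $j$, and it remains strictly feasible and close to $x^*$ meanwhile. □

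**Lemma 4.3.3** *If all active constraints are affine, there is $\gamma>0$ such that, for small $\mu$, $\Omega(\mu)$ contains the set $\{s\in[\frac12,\frac32]^k,\ |b|\le\gamma\}$.*

**Proof** Here $M=I$. For small $\gamma$, relations (4), (6) and (8) give $s_i^+\in[\frac12,\frac32]$ and $|b_+|\le\frac12|b|+C\mu$. The set is thus invariant, and every orbit in it reaches $\{s\in[\frac12,\frac32]^k,\ |y|\le1\}$. This is a compact subset of $\mathcal A$, so Lemma 4.3.2 applies. □

From here through Section 4.5, some active constraint is curved. We number the constraints so that $g_0$ is curved and $\|Q_0\|\ge\|Q_i\|$ for all $i\in\mathcal B$. Newton's method is affine invariant, and our lower bounds will hold for every neighborhood of $x^*$. We may therefore assume $A_0(x^*)=I$.

Write $Q=Q_0$ and $\alpha=\|Q\|\le1$. For a vector $u\in\mathbb R^{n-k}$, let $u'$ be its projection onto the top eigenspace of $Q$, and let $u''=u-u'$. The next lemma shows that orbits of (9) arriving along this eigenspace survive the curvature of the other constraints.

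**Lemma 4.3.4** *Let $e=p^TQp/(2s_0)$ and $\Lambda=\frac12p^TMp$, with $p$ as in (9). The conditions*

$$0<s_0\le1,\quad \tfrac45\le s_i\le1\ \ (i\ge1),\quad s_0+\Lambda\le1.01,\quad s_0e\le\tfrac18,\quad \tfrac\alpha2|y''|^2\le\tfrac1{60} \tag{10}$$

*define a set invariant under (9), and hence a subset of $\mathcal A$.*

**Proof** Put $N=I-Q$ and $R=\sum_{i\ge1}(1/s_i-1)Q_i$. Then $M=Q/s_0+N+R$ and $0\preceq R\preceq N/4$. Put $G=2-s_0-e$ and $\tau=\frac12p^TNp$. Since $e+\tau\le\Lambda$, we have

$$0\le\tau\le G-0.99 .$$

In particular $s_0^+=Gs_0\in(0,1]$.

Partition matrices according to $u=(u',u'')$. Since $\|R-I/8\|\le1/8$, we have $\|R_{21}\|\le1/8$. Also,

$$M_{22}p''=-y''-R_{21}p',\qquad I\preceq M_{22}\preceq I/h,\qquad h=\min\{s_0,\tfrac45\}.$$

As $\frac\alpha2|p'|^2\le s_0e\le\frac18$, it follows that

$$\tfrac12p^TQ_ip\le\tfrac\alpha2|p|^2\le\tfrac18+\Big(\sqrt{\tfrac1{60}}+\tfrac18\sqrt{\tfrac18}\Big)^2<0.16 .$$

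Hence $1-s_i^+=(1-s_i)^2+\frac12p^TQ_ip\in[0,\frac15]$ for $i\ge1$.

Next, $y_+''=(I-M_{22}^{-1})y''-M_{22}^{-1}R_{21}p'$. Convexity of the square, applied in an eigenbasis of $M_{22}$, gives

$$\tfrac\alpha2|y_+''|^2\le\frac{1-h}{60}+\frac{s_0e}{64}\le\frac1{60},$$

because $s_0e\le1.01h$.

Finally, $M_+p_+=-y_+=(1/s_0-1)Qp+Rp$. Take the inner product with $p_+/2$ and put $P=(1-s_0)^2Ge$. The Cauchy–Schwarz inequality gives

$$e_++\tau_+\le\Lambda_+\le\sqrt{Pe_+}+\tfrac14\sqrt{\tau\tau_+}.$$

A second application yields $\Lambda_+\le P+\tau/16$. Also $e_+\le\sqrt{Pe_+}+\tau/64$, so $e_+\le P+\tau/32$. Therefore

$$s_0^++\Lambda_+\le G(2-G)+\frac{G-0.99}{16}<1.01 .$$

Since $G+e=2-s_0$, we have $G^2e\le\frac4{27}(2-s_0)^3$. Thus

$$s_0^+e_+\le\tfrac4{27}s_0(1-s_0)^2(2-s_0)^3+\tfrac1{32}s_0(2-s_0)(1.01-s_0)\le0.1121+0.0124<\tfrac18 .$$

Here the first term is largest at $s_0=(5-\sqrt{13})/6$. For the second we used $s_0(1-s_0)(2-s_0)\le0.385$. □

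### 4.4 Motion Along the Active Manifold

Define

$$\sigma=\frac{g_0}{\mu^2}=\frac{s_0}{\mu},\qquad q=\tfrac12\sigma\,b^TQ^{-1}b .$$

**Lemma 4.4.5** *For each sufficiently small $\delta>0$, and then for all sufficiently small $\gamma>0$ and $\mu>0$, $\Omega(\mu)$ contains every point that satisfies*

$$1/\delta\le\sigma\le\delta^2/\mu,\qquad q\le1,\qquad 0.1\le s_i\le1.9\ \ (i\ge1)$$

*and, if $k<n$, also $\sqrt\mu\le|b|\le2\gamma$ and $|b''|\le\frac\delta2|b'|$.*

**Proof** We follow the orbit until $s_0$ first exceeds $\delta$. The constants in this proof do not depend on $\delta$.

*One step.* Consider a point with

$$\sigma\ge1/\delta,\quad q\le\tfrac32,\quad 0.1\le s_i\le1.9\ \ (i\ge1),\quad |b|\le3\gamma,\quad s_0\le\delta. \tag{11}$$

Take $\gamma\le\delta^2$ and $\mu$ so small that all errors due to continuity at $(x^*,0)$ are at most $\delta$. Then $s_0H=I+O(\delta)$. By (4) and (5), $\nabla g_i^Td=O(\mu+|d|/\sigma)=O(\mu+\delta|d|)$. The vector $p$ in (5) therefore satisfies $Qp=-s_0b+O(\mu+\delta|d|)$. With (6), we obtain

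$$d=-s_0ZQ^{-1}b+O(\mu+\delta s_0|b|),\qquad b_+=(I-s_0Q^{-1})b+O(\mu+\delta s_0|b|). \tag{12}$$

It follows that $|Hd|=O(1/\sigma+|b|)$, so $\lambda_i=1+O(\delta)$. Moreover $|d|^2/(2g_0)=q+O(\delta)$ and $\sqrt\sigma\,|b_+-b|=O(\delta)$. Substitution in (4) gives

$$\frac{\sigma_+}{\sigma}=2-q+O(\delta),\qquad q_+=q(2-q)+O(\delta),\qquad 1-s_i^+=(1-s_i)^2+O(\delta)\ \ (i\ge1). \tag{13}$$

Thus $0.4\le\sigma_+/\sigma\le3$. If $\sigma\le3/\delta$ or $\sigma|b|\le3/\delta$, then $q=O(\delta)$ and $\sigma_+\ge\frac32\sigma$. So the first three conditions in (11) are preserved.

*While $\sigma|b|<1/\delta$.* In this phase $\sigma$ grows geometrically and $|d|=O(\mu/\delta)$. The total displacement is $O(\delta^{-1}\mu\log(1/\mu))=o(\sqrt\mu)$. Hence $|b|\le3\gamma$ and $|b''|\le\delta|b'|$ hold throughout the phase and at its end.

*Once $\sigma|b|\ge1/\delta$.* Now $\mu\le\delta s_0|b|$, so the error in (12) is $O(\delta s_0|b|)$. Since $Q^{-1}\succeq I$,

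$$(1-C\delta)|b|\le|b_+|\le(1-s_0/2)|b| .$$

With the bounds on $\sigma_+/\sigma$, this shows that $\sigma|b|\ge1/\delta$ and $|b|\le3\gamma$ persist. It also shows that $s_0$ eventually exceeds $\delta$, since otherwise $b\to0$ while $\sigma$ stays bounded.

If $Q=\alpha I$, then $b''=0$. Otherwise let $\alpha_2<\alpha$ be the next eigenvalue of $Q$. If $|b''|\le\Gamma\delta|b'|$ with $\Gamma\delta\le1$, then (12) gives

$$|b_+''|-\Gamma\delta|b_+'|\le\delta s_0|b'|\,\big[C-\Gamma(1/\alpha_2-1/\alpha)\big].$$

For a large constant $\Gamma\ge1$ the right side is nonpositive. Thus $|b''|=O(\delta|b|)$ throughout.

*The exit point.* At the first iterate with $s_0>\delta$ we have $s_0\le3\delta$. Since initially $s_0\le\delta^2$, at least five steps have been taken. By (13), $|1-s_i|\le1/5$ for $i\ge1$, and

$$q=\tfrac12s_0y^TQ^{-1}y\le1+O(\delta).$$

Hence $|y|^2=O(1/\delta)$ and $|y''|^2=O(\delta)$.

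Suppose the lemma fails along a sequence $\mu\to0$. The coordinates $(s,y)$ of the exit points and of their predecessors lie in a compact subset of $\{s>0\}$, so we may assume that they converge. The limit of the exit points is an image under (9), and so has all $s_i\le1$. Since $M\succeq Q/s_0$, it also has $e\le\Lambda\le q$. It therefore satisfies (10) for small $\delta$. Lemmas 4.3.4 and 4.3.2 give a contradiction. □

### 4.5 Motion Along a Curved Face

In this subsection $K\ge1$. The orbit starts with $g_0\asymp\mu^2$ and with $g_1,\dots,g_K$ small but independent of $\mu$. It then reaches these constraints one at a time. We first choose the order in which it does so.

Let $a_1,\dots,a_K$ be the projections of $\nabla g_1(x^*),\dots,\nabla g_K(x^*)$ onto $\nabla g_0(x^*)^\perp$. They are linearly independent, and the projection of $\nabla f(x^*)$ is $c=\sum a_i$. Let $c_\ell$ be the projection of $c$ onto $L_\ell=\operatorname{span}\{a_1,\dots,a_\ell\}$, with $c_0=0$. Put $\nu_\ell=|c-c_\ell|$ and $R_\ell=|c_\ell-c_{\ell-1}|$, so that $\nu_{\ell-1}^2=\nu_\ell^2+R_\ell^2$ and $\nu_K=0$.

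**Lemma 4.5.6** *The vectors $a_i$ can be numbered so that, for each $\ell\ge1$, $R_\ell>0$ and the ball in $L_\ell$ with center $c_\ell$ and radius $R_\ell$ lies in the cone generated by $a_1,\dots,a_\ell$.*

**Proof** We argue downward from $c_K=c$, which is interior to its cone. Given $c_\ell$ interior to its cone, choose a nearest facet hyperplane and number the vectors so that it is $L_{\ell-1}$. The ball then lies in the cone and touches $L_{\ell-1}$ at $c_{\ell-1}$. A ball has only one supporting hyperplane at each boundary point. So $c_{\ell-1}$ lies on no other facet and is relatively interior to this one. □

Write $c_\ell=\sum_{i\le\ell}\pi_i^\ell a_i$, where $\pi_i^\ell>0$. By the lemma, there are vectors $B_i$, depending on $\ell$, such that

$$c_\ell-R_\ell\xi=\sum_{i\le\ell}\pi_i^\ell(1-B_i^T\xi)\,a_i\quad(\xi\in L_\ell),\qquad|B_i|\le1 . \tag{14}$$

We now fix three constants $\epsilon$, $\sigma_-$ and $s_-$. Put $\kappa(z)=0.82(0.82-z)/2.7$. For small $\epsilon\ge0$ and every $\ell$, the conditions $0\le z\le0.675$, $X\ge0$ and $X^2\le(1+\epsilon/R_\ell^2)(1-z/2.7)$ imply

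$$(1-2\kappa)X<1\qquad\text{and}\qquad(1-z)\frac{1+\kappa X}{1+X}>0.18 . \tag{15}$$

By compactness, it suffices to check this for $\epsilon=0$, where the first inequality is clear. The second expression decreases in $X$, so we may take $X=\sqrt{1-z/2.7}$. Then both $1+\kappa X$ and $(1-z)/(1+X)=2.7(X-1)+1/(1+X)$ decrease in $z$. At $z=0.675$ their product is $0.1808\ldots$.

Fix such an $\epsilon\in(0,1)$ with the further property that no number $\nu_\ell^2+\epsilon$ is the squared distance from $c$ to the span of a subset of the $a_i$. Put $\sigma_-=1/(2|c|^2+2)$. Choose $s_->0$ so that $s_-\lambda_i<0.3$ for all $i$ whenever $|c-\sum\lambda_ia_i|^2\le|c|^2+1$.

At a strictly feasible point, let $r=(r_1,\dots,r_K)$ and let $r^2$ be its componentwise square. In this subsection we use the notation

$$v=-d/s_0,\qquad e=\tfrac12\sigma|v|^2,\qquad G=2-e,$$

$$w=(r,\sqrt\sigma\,v),\qquad t=(r^2,\sqrt{G\sigma}\,v),\qquad V=|w|^2/\sigma .$$

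Call the point *$\ell$-admissible* if, for $1\le i\le K$,

$$\sigma\ge\sigma_-,\quad s_i\ge s_-,\quad|w|^2\le2.7,\quad|t|^2\le2.699,\quad r_i^2\le0.675,\quad r_i\le0.82,\quad V\le\nu_{\ell-1}^2+\epsilon .$$

Given $\delta>0$, define the potential

$$\Phi_\ell=\sum_{i=1}^{\ell}(\pi_i^\ell s_i-\log s_i)+\frac{7V}{\delta},$$

with the additional term $-\log\sigma$ when $\ell=K$.

**Lemma 4.5.7** *For each $\delta>0$ there is $\zeta>0$ with the following property. Let $1\le\ell\le K$ and let $x$ be $\ell$-admissible, with $\sigma\le1/\delta$, $|x-x^*|\le\zeta$, $\mu\le\zeta$, and $s_i\ge1/\zeta$ for $i>\ell$. Then $x_+$ is $\ell$-admissible and $\sigma_+\le3\sigma$. If in addition $\ell=K$ or $V\ge\nu_\ell^2+\epsilon$, then $\Phi_\ell(x_+)\le\Phi_\ell(x)-\zeta$.*

**Proof** Suppose there is a sequence of counterexamples with $\zeta\to0$ and $\ell$ fixed. We pass to the limit and show that every conclusion holds there strictly.

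*Step 1: the limiting relations.* Multiplying (3) by $d$ gives

$$\frac{|d|^2}{2\mu\sigma}\le d^THd=-\nabla f_\mu^Td+\mu\sum_{\mathcal B}r_i(1-r_i)\le C|d|+\frac{k\mu}4 .$$

Hence $d=O(\mu)$ whenever $\sigma$ is bounded. If also $\sigma,s_1,\dots,s_K$ are bounded away from zero, then $Hd=-v+o(1)$, and $v$, $\lambda$ and $r$ are bounded. By (4), $\nabla g_0^Tv=O(\mu)$. Projecting (3) onto $\nabla g_0(x^*)^\perp$ and using (4), we obtain for $i\ge1$

$$\begin{gathered}v=c-\sum_{j\ge1}\lambda_ja_j+o(1),\qquad s_ir_i=-\sigma a_i^Tv+o(1),\\ s_i^+=s_i(1+r_i)+O(\mu),\qquad\sigma_+=G\sigma+o(1).\end{gathered} \tag{16}$$

Admissibility gives $1+r_i>0.17$ and $G\ge0.65+r_i^2/2$. In particular $r_i^2\le0.7G$. So $x_+$ is strictly feasible, and (16) applies at $x_+$ as well.

Pass to a subsequence along which $\sigma,v,r,\lambda$ converge at both points, and use the same letters for the limits. If $s_i\to\infty$, and in particular if $i>\ell$, then $r_i,r_i^+,\lambda_i,\lambda_i^+$ vanish in the limit.

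Along the sequence, $\lambda_is_i^+=1-r_i^2+o(1)$ and $\lambda_i^+s_i^+=1-r_i^+$. As $1-r_i^2\ge0.325$, the first relation gives $s_i^+>s_-$. We also have $\sigma_-<\sigma_+<3\sigma$, because $0.65\le G\le2$ always and $G\ge3/2$ when $\sigma\le2\sigma_-$.

Now multiply $v-v_+=\sum(\lambda_i^+-\lambda_i)a_i+o(1)$ by $\sigma_+v_+$ and use (16) at $x_+$. In the limit,

$$\sigma_+v_+^T(v-v_+)=\sum_{i\ge1}r_i^+(r_i^+-r_i^2),\qquad\text{that is,}\qquad w_+^T(w_+-t)=0 . \tag{17}$$

Thus $|w_+-t/2|=|t|/2$. It follows that $|w_+|^2\le|t|^2<2.7$ and $r_i^+\ge-|t|/2>-\sqrt{0.675}$.

*Step 2: $r_i^+<0.82$.* Write $v=(c-c_\ell)+R_\ell\xi$ and $v_+=(c-c_\ell)+R_\ell\xi_+$, with $\xi,\xi_+\in L_\ell$. Suppose $r_i^+\ge0.82$. Then $i\le\ell$, and we may assume that $s_i^+$ has a finite limit. Put $z=r_i^2$ and define $X\ge0$ by

$$X^2=|\xi|^2+\frac{|r|^2-z}{\sigma R_\ell^2}=\frac{\sigma(V-\nu_\ell^2)-z}{\sigma R_\ell^2}.$$

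We have $\sigma(V-\nu_\ell^2)\le2.7$ and $V-\nu_\ell^2\le R_\ell^2+\epsilon$. Hence $X^2\le(1+\epsilon/R_\ell^2)(1-z/2.7)$, and (15) applies.

Put $T=\sigma_+R_\ell^2|\xi|^2+\sum_{j\ne i}r_j^4$. Then $T\le|t|^2<2.7$, and $T\le\sigma_+R_\ell^2X^2$ because $r_j^2\le G$. Completing squares in (17) gives

$$\sigma_+R_\ell^2|2\xi_+-\xi|^2\le T-4r_i^+(r_i^+-z)\le T(1-4\kappa).$$

So $|2\xi_+-\xi|\le(1-2\kappa)X$. By (14), $\lambda_i=\pi_i^\ell(1-B_i^T\xi)$, and likewise for $\lambda_i^+$. Since $\lambda_i\le\pi_i^\ell(1+X)$,

$$2\lambda_i^+\ge\lambda_i+\pi_i^\ell\big(1-(1-2\kappa)X\big)\ge2\lambda_i\frac{1+\kappa X}{1+X}.$$

Multiplying by $s_i^+/2$ and using (15) gives $1-r_i^+>0.18$, a contradiction. With Step 1, this also proves $(r_i^+)^2<0.675$.

*Step 3: the bound on $t_+$.* Since $0.82^2=0.6724$, for each $i$ we have

$$(r_i^+)^4\le0.6724\,\big[(r_i^+)^2+(r_i^+-r_i^2)^2\big].$$

For $r_i^+\ge0$ this follows from Step 2. For $r_i^+<0$ the bracket is at least $2(r_i^+)^2$. By (17), $|w_+|^2+|w_+-t|^2=|t|^2$, so the brackets sum to at most $2.7-2e_+$. Therefore

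$$|t_+|^2\le0.6724(2.7-2e_+)+2e_+(2-e_+)\le1.81548+\frac{2.6552^2}{8}<2.697 .$$

*Step 4: the bound on $V_+$.* Using $r_i^2\le0.7G$,

$$V_+\le\frac{|t|^2}{G\sigma}\le V-\frac{0.3|r|^2}{\sigma}. \tag{18}$$

If $V_+\ge\nu_{\ell-1}^2+\epsilon$, then $r=0$ and $|v|^2=\nu_{\ell-1}^2+\epsilon$. By (16), $\sigma\lambda_ia_i^Tv=-r_i(1-r_i)=0$. So $v=c-\sum\lambda_ia_i$ is orthogonal to every $a_i$ with $\lambda_i\ne0$, and $|v|$ is the distance from $c$ to their span. This contradicts the choice of $\epsilon$.

*Step 5: the potential.* We have $c_\ell=R_\ell\xi+\sum_{i\le\ell}\lambda_ia_i$. By (16), the change in $\sum_{i\le\ell}\pi_i^\ell s_i$ tends to

$$-\sigma c_\ell^Tv=-\sigma R_\ell^2|\xi|^2+\sum_ir_i(1-r_i)=-\sigma(V-\nu_\ell^2)+\sum_ir_i .$$

For $u\ge-0.83$ we have $u-\log(1+u)\le2u^2$. By (18) and $\sigma\le1/\delta$, the term $7V/\delta$ falls by at least $2|r|^2$. For $\ell<K$, the limiting change in $\Phi_\ell$ is thus at most $-\sigma(V-\nu_\ell^2)\le-\sigma_-\epsilon$. For $\ell=K$ it is at most $-2e-\log(2-e)\le-\log2$, since $0\le e\le1.35$. □

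**Lemma 4.5.8** *Let $K\ge1$. Let $b_0$ be a unit top eigenvector of $Q$ if $k<n$, and zero otherwise. There are $\gamma,\theta\in(0,1)$ such that, with $\gamma_i=\theta^{K+1-i}\gamma$ and for small $\mu$, $\Omega(\mu)$ contains the set*

$$\sigma_-\mu^2\le g_0\le2\sigma_-\mu^2,\qquad\gamma_i\le g_i\le2\gamma_i\ \ (1\le i\le K),\qquad|b-\gamma b_0|\le\theta\gamma . \tag{19}$$

**Proof** Fix a small $\delta\le\epsilon/2.7$ as in Lemma 4.4.5, and take $\zeta$ from Lemma 4.5.7. We then take $\gamma$, $\theta$ and $\mu$ small, in that order.

At a point of (19), each $s_i$ with $i\ge1$ tends to infinity as $\mu\to0$. By (16), $r$ and $v-c$ are as small as we wish, so the point is 1-admissible.

Divide its orbit into stages $1,\dots,K$, some of which may contain no steps. Stage $\ell<K$ ends as soon as $V\le\nu_\ell^2+\epsilon$. An $\ell$-admissible point with this property is $(\ell+1)$-admissible. Stage $K$ ends as soon as $\sigma\ge1/\delta$. Within each stage, steps are taken only from points with $\sigma\le1/\delta$. For $\ell<K$ this follows from $\sigma=|w|^2/V\le2.7/\epsilon$.

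Lemma 4.5.7 therefore applies during stage $\ell$ for as long as

$$|x-x^*|\le\zeta\qquad\text{and}\qquad g_i\ge\gamma_i/2\ \ (i>\ell). \tag{20}$$

Each such step has length $O(\mu)$ and lowers $\Phi_\ell$ by at least $\zeta$. On these iterates $\Phi_\ell$ is bounded below, and $\Phi_\ell\le C(1+\sum_{i=1}^{\ell}s_i)$. So the distance traveled in stage $\ell$ is at most $C(\mu+\sum_{i=1}^{\ell}g_i)$, with $g_i$ evaluated at the start of the stage.

By induction on $\ell$, the total distance traveled through any step of stage $\ell$ is at most $C(\mu+\gamma_\ell)$. Here $C$ does not depend on $\gamma$, $\theta$ or $\mu$. Since $\gamma_\ell\le\theta\gamma_i$ for $i>\ell$, and the initial point is within $O(\gamma)$ of $x^*$, condition (20) never fails. Thus all stages end.

At the end of stage $K$, we have $1/\delta\le\sigma\le3/\delta$ and $|v|^2\le2.7\delta$. By (5), $\lambda_i=1+O(\sqrt\delta)$, with a constant independent of $\delta$. As $0.18\le1-r_i\le1.83$, we get $s_i\in[0.1,1.9]$ for $i\ge1$. Also $|b-\gamma b_0|=O(\theta\gamma+\mu)$ and $q=O(\gamma^2/\delta)$. The point therefore satisfies the hypotheses of Lemma 4.4.5. □

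### 4.6 Volume and Diameter

**Theorem 4.1** *Let (1) be a convex $C^2$ program with $n\ge2$ and $k\ge1$ that satisfies the nondegeneracy and curvature assumptions, and let $\rho$ be sufficiently small. If all active constraints are affine, then $\operatorname{vol}\Omega(\mu)\asymp\mu^k$. If at least one is curved, then*

$$\operatorname{vol}\Omega(\mu)\asymp\begin{cases}\mu^{3/2}&\text{if }k=1,\ n=2,\\ \mu^2\log(1/\mu)&\text{if }k=1,\ n=3,\\ \mu^2&\text{otherwise.}\end{cases}$$

**Proof** We compute in the coordinates $(g_{\mathcal B},b)$. The affine case follows from Lemmas 4.2.1 and 4.3.3.

Suppose there is a curved constraint and $k\ge2$. The sets in (7) have total volume $O(\mu^2+\mu^k)=O(\mu^2)$, and the set (19) has volume of order $\mu^2$.

Suppose now $k=1$. By (7), every point of $\Omega(\mu)$ has $g_0\le C\min\{\mu,\mu^2/|b|^2\}$. In the other direction, Lemma 4.4.5 shows that $\Omega(\mu)$ contains all points with

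$$\tfrac12\le q\le1,\qquad2\sqrt\mu/\delta\le|b|\le\gamma,\qquad|b''|\le\tfrac\delta2|b'| .$$

For each such $b$, the allowed values of $g_0$ fill an interval of length of order $\mu^2/|b|^2$. The last condition retains a fixed positive fraction of each sphere in $\mathbb R^{n-1}$. Both bounds therefore have the order of

$$\mu^2\int_{\sqrt\mu}^{1}u^{n-4}\,du,$$

which gives the three stated cases. □

**Theorem 4.2** *Under the hypotheses of Theorem 4.1, the diameter of $\Omega(\mu)$ is $O(\mu)$ if $k=n$ and all active constraints are affine. In every other case it is bounded away from zero as $\mu\to0$. If some active constraint is curved, then for small $\mu$ every Newton sequence starting in $\Omega(\mu)$ satisfies*

$$|x^j-x^*|^2\ge|x^0-x^*|^2-Cj\mu\qquad(j\ge0).$$

**Proof** The first claim follows from Lemma 4.2.1 and (6). In every other case, the sets used for the lower bound in Theorem 4.1 contain points at a fixed positive distance from $x^*$, while $x_\mu^*\in\Omega(\mu)$ tends to $x^*$.

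In the curved case, Lemma 4.2.1 and (6) give $|d|\,|x-x^*|=O(\mu)$ under either alternative in (7). Hence $|x_+-x^*|^2\ge|x-x^*|^2-C\mu$ at every step. □

## 5 An Example

The layer can be seen explicitly in the problem of minimizing $x_n$ subject to $g=x_n-\frac12|u|^2\ge0$, where $x=(u,x_n)$. This constraint is not curved in the $x_n$ direction, but no asymptotic argument is needed. With $s=g/\mu$ and $y=u/\sqrt\mu$, the Newton map is exactly (9) with $k=1$ and $Q=I$:

$$y_+=(1-s)y,\qquad s_+=s(2-\omega),\qquad\omega=s\big(1+\tfrac12|y|^2\big).$$

The first step is strictly feasible if and only if $\omega<2$. In that case $|1-s|<1$, so $\omega_+\le\omega(2-\omega)\le1$. All later steps are then feasible, and the orbit converges by the first paragraph of the proof of Lemma 4.3.2. With no restriction to a neighborhood, the region of convergence is thus exactly

$$0<g(x)<\frac{4\mu^2}{2\mu+|u|^2}.$$

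Its profile is the curve known as the witch of Agnesi. The central part has height $2\mu$ and width of order $\sqrt\mu$, like the Dikin ellipsoid. The tail has thickness of order $\mu^2/|u|^2$. Inside a fixed neighborhood of the solution, the tail carries almost all of the volume when $n\ge3$.

## 6 Conclusions

We determined the order of the volume of the local, feasible region of convergence of Newton's method on the barrier system. The result covers nondegenerate convex programs with $n\ge2$ whose active constraints are affine or have negative definite Hessians. With a curved constraint, the exponent of $\mu$ never exceeds two, whereas the exponents for the sphere of convergence and the Dikin ellipsoid grow with the dimension. The region collapses to the solution only at a vertex formed by affine constraints.

The larger region does not make the method fast. By Theorem 4.2, when a curved constraint is active, a successful run from a fixed distance needs at least a constant times $1/\mu$ steps to halve that distance. This supports the expectation in [7] that the barrier system requires more Newton iterations as $\mu$ decreases. Our proofs do not cover nonconvex problems or nonaffine active constraints with singular Hessians.
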